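# Convergence rates for $\beta$-greedy kernel interpolation: A short proof by leaving one point out

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wenzel, Santin and Haasdonk proved that every algebraic or exponential worst-case rate of kernel interpolation yields a rate for the $\beta$-greedy algorithms, with an extra factor $n^{-1/2}$ for $f$-greedy. We give a short and self-contained proof of this theorem. Among any $j$ kernel translates, one is close to the span of the others, as the trace of a projection shows. Volume does not depend on the order of the points, so this fact can be applied repeatedly to bound the product of the selected power function values. A single chain of inequalities then treats all $\beta\in[0,\infty]$. We recover the theorem with its original constants, and the algebraic rate comes out without the logarithmic factor.

## 1 Introduction

Greedy algorithms are a standard way of choosing the points of a kernel interpolant. We first fix the notation needed to describe their convergence theory.

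Let $k$ be a strictly positive definite kernel on a non-empty set $\Omega$, normalized by $k(x,x)\le 1$, and let $\mathcal H_k$ be its native space. We write $\|\cdot\|$ for the norm of $\mathcal H_k$ and $\|\cdot\|_\infty$ for the supremum norm on $\Omega$. The interpolant of $f\in\mathcal H_k$ on a finite set $X\subset\Omega$ is the orthogonal projection $\Pi_Xf$ onto $V(X):=\operatorname{span}\{k(\cdot,x):x\in X\}$. The *power function* is
$$
P_X(x):=\operatorname{dist}\big(k(\cdot,x),V(X)\big)=\sup_{\|f\|\le1}|(f-\Pi_Xf)(x)|. \tag{1}
$$
A greedy algorithm builds sets $X_i=\{x_1,\dots,x_i\}$, starting from $X_0=\emptyset$. With $r_i:=f-\Pi_{X_i}f$ and $P_i:=P_{X_i}$, the $P$-, $f\cdot P$-, $f$- and $f/P$-greedy algorithms choose $x_{i+1}$ by maximizing $P_i$, $|r_i|P_i$, $|r_i|$ and $|r_i|/P_i$, respectively.

Wenzel, Santin and Haasdonk [1] identified these rules as the cases $\beta=0,\frac12,1,\infty$ of one scale. Their main result [1, Theorem 8 and Corollary 11] bounds
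$$
E_n:=\min_{n+1\le i\le 2n}\|r_i\|_\infty
$$
for the whole scale. For instance, if $\beta\le1$ and suitable sets of $n$ points achieve the worst-case error $O(n^{-\alpha})$, then $E_n\le C\log(n)^\alpha n^{-\alpha-\beta/2}\|r_{n+1}\|$.

Their proof has two parts. The first bounds the geometric mean of the values $P_i(x_{i+1})$ by Kolmogorov widths. It imports a matrix inequality of DeVore, Petrova and Wojtaszczyk [2], which involves a single width, and then optimizes the index of that width. This produces the logarithm. The second part relates the errors to this mean through two lemmas and a theorem, with separate arguments for $\beta\le 1$ and $\beta>1$.

Two other approaches to the first part are available.

- Li and Siegel [3] bound the geometric mean by an entropy number of a convex hull. This was used in [4] to remove the logarithm for Sobolev kernels, and in [5] for quadrature. The entropy number must then be estimated separately, and the passage from the worst-case hypothesis of [1] to such an estimate is left open in [4, Remark 14].
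- One can write the product as a product of singular values, as Gilles [6] does for pivoted QR. Dusson, Marcati and Penka [7] bound each singular value by a width in their analysis of a greedy algorithm in Wasserstein space. Their estimate is the closest one to Theorem 2 below and is also free of logarithms. We therefore claim a simpler proof, and no priority for the removal of the logarithm.

The proof given here needs no singular values, entropy numbers or matrix inequalities. It reorders the points so that each one is well predicted by its predecessors, and it makes no case distinction in the estimate for the errors.

Several ingredients are known. The geometric means and the final use of the arithmetic–geometric mean inequality are from [1], and the link between power functions and widths is from [8]. The rewriting of the selection rule in terms of $|r_i|/P_i$ and $P_i$ appears in [5]. Bounds of the type of Lemma 1 are known for subsets of maximal volume, where they follow from the trace of the inverse Gram matrix, the Eckart–Young theorem and the harmonic–arithmetic mean inequality; see [9], and [10] for kernel designs. Our direct proof of that lemma adapts the classical trace argument for widths of orthonormal systems [11]. Removing vectors one at a time is familiar from subset selection [12], and consecutive determinants are compared in the study of $s$-numbers in [13].

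Section 2 recalls two standard facts. Sections 3 and 4 contain the two parts of the proof, and Section 5 combines them. Section 6 gives an example on sharpness, and Section 7 concludes.

## 2 Background on kernel interpolation

We have $P_X\le1$ by the normalization, and $P_X(x)>0$ for $x\notin X$ by strict positive definiteness. For any sequence of distinct points,
$$
|r_i(x)|\le P_i(x)\,\|r_i\|, \tag{2}
$$
$$
\|r_i\|^2-\|r_{i+1}\|^2=\left(\frac{r_i(x_{i+1})}{P_i(x_{i+1})}\right)^2. \tag{3}
$$
To see this, let $w:=k(\cdot,x)-\Pi_{X_i}k(\cdot,x)$. Then $\|w\|=P_i(x)$, and $r_i(x)=\langle r_i,w\rangle$ because $r_i\perp V(X_i)$. The Cauchy–Schwarz inequality gives (2). For $x=x_{i+1}$ we have $r_{i+1}=r_i-\langle r_i,w\rangle w/\|w\|^2$, and Pythagoras' theorem gives (3).

## 3 Analysis of arbitrary sequences in an abstract setting

Let $\mathcal F$ be a subset of the unit ball of a real Hilbert space, with Kolmogorov widths
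$$
d_m:=\inf_{\dim Y\le m}\ \sup_{g\in\mathcal F}\operatorname{dist}(g,Y)\le1,\qquad m\ge0.
$$
For an arbitrary sequence $g_1,g_2,\ldots\in\mathcal F$ we set
$$
\nu_i:=\operatorname{dist}\big(g_{i+1},\operatorname{span}\{g_1,\dots,g_i\}\big),\qquad
G_n:=\Big(\prod_{i=n+1}^{2n}\nu_i\Big)^{1/n}\le1 .
$$
We will bound $G_n$ by means of the numbers
$$
\delta_j:=\min_{0\le m<j}\ \frac{j}{j-m}\,d_m,\qquad j\ge1 .
$$
The choice $m=0$ shows that $\delta_j\le1$.

### 3.1 Leaving one element out

**Lemma 1.** *Among any $j$ elements of $\mathcal F$, there is one whose distance from the span of the others is at most $\delta_j$.*

*Proof.* Call the elements $g_1,\dots,g_j$ and their span $V$. We may assume that they are linearly independent. Let $w_i$ be the component of $g_i$ orthogonal to the other elements, so that the smallest of the distances is $h:=\min_i\|w_i\|$. The vectors $u_i:=w_i/\|w_i\|^2$ satisfy $\langle g_l,u_i\rangle=1$ for $l=i$ and $\langle g_l,u_i\rangle=0$ otherwise. Thus they form the dual basis, and $\|u_i\|\le1/h$.

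Let $\dim Y\le m<j$, and let $Q$ be the orthogonal projection onto $V\cap Y^\perp$. Its rank is at least $j-m$. Since $Q$ vanishes on $Y$, we have $\|Qg_i\|\le\operatorname{dist}(g_i,Y)$. Computing the trace of $Q|_V$ in the basis $g_1,\dots,g_j$ gives
$$
j-m\le\operatorname{tr}(Q|_V)=\sum_{i=1}^j\langle Qg_i,u_i\rangle\le\frac jh\,\sup_{g\in\mathcal F}\operatorname{dist}(g,Y).
$$
Solve for $h$ and take the infimum over $Y$ and $m$. ∎

Let $\operatorname{vol}(g_1,\dots,g_n)$ be the square root of the Gram determinant, with value $1$ for the empty family. It does not depend on the order of its arguments, and it equals base times height:
$$
\operatorname{vol}(g_1,\dots,g_n)=\operatorname{vol}(g_1,\dots,g_{n-1})\cdot\operatorname{dist}\big(g_n,\operatorname{span}\{g_1,\dots,g_{n-1}\}\big). \tag{4}
$$

**Theorem 2.** *For every sequence in $\mathcal F$ and every $n\ge1$,*
$$
G_n^{\,n}\le\delta_1\delta_2\cdots\delta_n .
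$$

*Proof.* Given any $n$ elements of $\mathcal F$, move the one provided by Lemma 1 to the last position. By (4), their volume is at most $\delta_n$ times the volume of the other $n-1$ elements. By induction, it is at most $\delta_1\cdots\delta_n$.

Omitting $g_1,\dots,g_{n+1}$ from the spans that define $\nu_{n+1},\dots,\nu_{2n}$ can only increase these distances. Hence (4) gives $G_n^{\,n}\le\operatorname{vol}(g_{n+2},\dots,g_{2n+1})$, and the claim follows. ∎

### 3.2 Algebraic and exponential decay

The order of decay can now be read off. For example, $\delta_j\le2d_{\lfloor j/2\rfloor}$ and $n!\ge(n/e)^n$ show that $d_m=O(m^{-\alpha})$ implies $G_n=O(n^{-\alpha})$. The particular numbers in the next proof serve only to match the constants of [1].

**Corollary 3.** *Let $\alpha,C_0,c_0>0$ and $\tilde C_0:=\max\{1,C_0\}$.*

*i) If $d_m\le C_0m^{-\alpha}$ for all $m\ge1$, then*
$$
G_n\le\tfrac75\,\tilde C_0\,(5e/n)^{\alpha},\qquad n\ge1, \tag{5}
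$$
*and consequently*
$$
G_n\le\sqrt2\,\tilde C_0\,\big(2e\log(n)/n\big)^{\alpha},\qquad n\ge3. \tag{6}
$$

*ii) If $d_m\le C_0e^{-c_0m^\alpha}$ for all $m\ge1$, then*
$$
G_n\le\sqrt{2\tilde C_0}\;\exp\big(-2^{-2-\alpha}c_0n^\alpha\big),\qquad n\ge2. \tag{7}
$$

*Proof.* i) For $j\ge7$ take $m=\lceil j/5\rceil$. Then $m\le2j/7$, since $m=2$ for $j\le10$ and $m\le(j+4)/5$ in general. Hence $\delta_j\le\frac75\tilde C_0(5/j)^\alpha$. For $l\le6$ we have $\delta_1\cdots\delta_l\le1\le(5^l/l!)^\alpha$. Theorem 2 thus gives
$$
G_n^{\,n}\le\big(\tfrac75\tilde C_0\big)^n\,(5^n/n!)^\alpha,
$$
and $n!\ge(n/e)^n$ yields (5).

For $n\ge13$, (5) implies (6) because $7/5\le\sqrt2$ and $5\le2\log n$. For $3\le n\le12$ we have $2e\log(n)/n\ge2e\log(12)/12>1$, so (6) follows from $G_n\le1$.

ii) Let $m=\lceil n/2\rceil$, so that $n-m\ge(n-1)/2$. Use $\delta_j\le1$ for $j\le m$ and $\delta_j\le jd_m/(j-m)$ for $j>m$. Since $G_n\le1$ and $2(n-1)\ge n$, Theorem 2 gives
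$$
G_n^{\,2(n-1)}\le G_n^{\,n}\le\binom nm d_m^{\,n-m}\le2^{n-1}d_m^{\,(n-1)/2}.
$$
Hence $G_n\le\sqrt2\,d_m^{1/4}$, which implies (7) because $m\ge n/2$. ∎

## 4 Analysis of the $\beta$-greedy algorithms in the kernel setting

From now on $\mathcal F=\{k(\cdot,x):x\in\Omega\}$ and $g_i=k(\cdot,x_i)$. By (1),
$$
\nu_i=P_i(x_{i+1}),\qquad G_n=\Big(\prod_{i=n+1}^{2n}P_i(x_{i+1})\Big)^{1/n}.
$$

**Definition 4** ([1])**.** For $\beta\in[0,\infty)$, a *$\beta$-greedy algorithm* chooses $x_{i+1}$ as a maximizer of $|r_i|^\beta P_i^{1-\beta}$ over $\Omega\setminus X_i$. For $\beta=\infty$ it chooses a maximizer of $|r_i|/P_i$.

We use the conventions $0^0=1$ and $1/\infty=0$, and we abbreviate
$$
p:=\min\{1,\beta\},\qquad q:=\frac1{\max\{1,\beta\}}.
$$
We assume that the maximizers exist; see Remark 6 otherwise. If the algorithm stops because the interpolant is exact, the error is zero and there is nothing to prove.

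The following statement is [1, Theorem 8].

**Theorem 5.** *For every $\beta\in[0,\infty]$, $f\in\mathcal H_k$ and $n\ge1$, a $\beta$-greedy algorithm satisfies*
$$
\Big(\prod_{i=n+1}^{2n}\|r_i\|_\infty\Big)^{1/n}\le n^{-p/2}\,G_n^{\,q}\,\|r_{n+1}\| .
$$

*Proof.* If $r_{n+1}=0$, then all later residuals vanish. Otherwise we rescale $f$, which does not affect the selection, so that $\|r_{n+1}\|=1$.

For $n+1\le i\le2n$ let $t_i:=|r_i|/P_i$ on $\Omega\setminus X_i$. By (2) and (3), $t_i\le\|r_i\|\le1$. The point $x_{i+1}$ maximizes $t_i^{\,p}P_i^{\,q}$. Indeed, this function is the $q$-th power of the criterion $t_i^\beta P_i$ if $\beta<\infty$, and it is $t_i$ if $\beta=\infty$. Since $t_i$, $P_i$, $p$ and $q$ all lie in $[0,1]$, we obtain for $x\notin X_i$
$$
|r_i(x)|=t_i(x)P_i(x)\le t_i(x)^pP_i(x)^q\le t_i(x_{i+1})^p\,\nu_i^{\,q}. \tag{8}
$$
As $r_i$ vanishes on $X_i$, the right-hand side bounds $\|r_i\|_\infty$.

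Summing (3) gives $\sum_{i=n+1}^{2n}t_i(x_{i+1})^2\le1$. By the arithmetic–geometric mean inequality, the geometric mean of the $t_i(x_{i+1})$ is therefore at most $n^{-1/2}$. Taking geometric means in (8) finishes the proof. ∎

**Remark 6** (Weak selection)**.** Suppose that $x_{i+1}$ attains only a fraction $\gamma\in(0,1]$ of the supremum of the criterion. Then the last inequality in (8) holds with an additional factor $\gamma^{-1}$, and so do Theorem 5 and all the error bounds below.

## 5 Convergence rates

### 5.1 General kernels

We can now state the main result. The bounds (10)–(12) are those of [1, Corollary 11], with the same constants and the same ranges of $n$. The bound (9) is the version without the logarithm.

**Corollary 7.** *Let a $\beta$-greedy algorithm, $\beta\in[0,\infty]$, be applied to $f\in\mathcal H_k$. Let $\alpha,C_0,c_0>0$ and $\tilde C_0:=\max\{1,C_0\}$.*

1. *Suppose that for each $m\ge1$ there is a set $Z_m\subset\Omega$ of $m$ points with $\|u-\Pi_{Z_m}u\|_\infty\le C_0m^{-\alpha}\|u\|$ for all $u\in\mathcal H_k$. Then*
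$$
E_n\le\big(\tfrac75\tilde C_0(5e)^\alpha\big)^{q}\;n^{-p/2-\alpha q}\,\|r_{n+1}\|,\qquad n\ge1, \tag{9}
$$
$$
E_n\le\big(2^{\alpha+1/2}\tilde C_0e^\alpha\big)^{q}\;n^{-p/2}\big(\log(n)/n\big)^{\alpha q}\,\|r_{n+1}\|,\qquad n\ge3. \tag{10}
$$

2. *Suppose that the same holds with $C_0e^{-c_0m^\alpha}$ in place of $C_0m^{-\alpha}$. Then, with $c_1:=2^{-2-\alpha}c_0q$,*
$$
E_n\le(2\tilde C_0)^{q/2}\;n^{-p/2}e^{-c_1n^\alpha}\,\|r_{n+1}\|,\qquad n\ge2. \tag{11}
$$

3. *For $f/P$-greedy, without any assumption on worst-case errors,*
$$
E_n\le n^{-1/2}\|r_{n+1}\|,\qquad n\ge1. \tag{12}
$$

*Proof.* Taking $Y=V(Z_m)$ in the definition of $d_m$ and using (1) gives
$$
d_m\le\|P_{Z_m}\|_\infty=\sup_{\|u\|\le1}\|u-\Pi_{Z_m}u\|_\infty .
$$
So the hypotheses of parts 1 and 2 imply those of Corollary 3. A minimum is at most a geometric mean, and hence Theorem 5 gives $E_n\le n^{-p/2}G_n^{\,q}\|r_{n+1}\|$. Inserting (5), (6) and (7) yields (9), (10) and (11). For $\beta=\infty$ we have $p=1$ and $q=0$, which is (12). ∎

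### 5.2 Translation invariant kernels

For concrete kernels, the hypotheses of Corollary 7 are classical estimates for well distributed points [14, Chapter 11].

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain with an interior cone condition. Let $k(x,y)=\Phi(x-y)$ with $\hat\Phi(\omega)\asymp(1+\|\omega\|_2^2)^{-\tau}$ and $\tau>d/2$. Then the algebraic hypothesis holds with $\alpha=\tau/d-1/2$, and (9) becomes
$$
E_n\le C\,\|r_{n+1}\|\cdot
\begin{cases}
n^{-\tau/d} & f\text{-greedy},\\
n^{1/4-\tau/d} & f\cdot P\text{-greedy},\\
n^{1/2-\tau/d} & P\text{-greedy}.
\end{cases}
$$
These are the Sobolev rates of [4], obtained here without an entropy estimate.

For the Gaussian and the inverse multiquadric on a cube, the exponential hypothesis holds with $\alpha=1/d$. For $\beta\le1$, (11) then gives $E_n\le Cn^{-\beta/2}e^{-c_1n^{1/d}}\|r_{n+1}\|$.

## 6 Example

The following example, which is not needed for the proof, shows that the power of $n$ in (9) is optimal for every $\beta$.

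Let $\Omega=\{1,2,\dots\}$, $k(j,j)=j^{-2\alpha}$ and $k(j,l)=0$ for $j\ne l$. The native space consists of the functions $f(j)=a_jj^{-\alpha}$ with $\|f\|^2=\sum_ja_j^2<\infty$. The sets $Z_m=\{1,\dots,m\}$ satisfy the algebraic hypothesis with $C_0=1$. Interpolation at one point does not change the residual or the power function elsewhere. The algorithm therefore always selects a remaining point with the largest score $|a_j|^pj^{-\alpha q}$.

Fix $n$ and put $\theta:=n^{-p/2}(2n+1)^{-\alpha q}$. Set $a_j:=n^{-1/2}$ for $2\le j\le2n+1$, so that these $2n$ points have score at least $\theta$. We choose one further nonzero coefficient $a_z$ as follows.

- For $\beta>1$, take $z:=1$ and $a_z:=\theta/2$.
- For $\beta\le1$, take $z:=\lfloor\theta^{-1/\alpha}\rfloor+1\ge2n+2$ and $a_z:=1$.

In both cases the score of $z$ equals $f(z)$, and $\min\{1/2,2^{-\alpha}\}\,\theta\le f(z)<\theta$. Hence $z$ is not among the first $2n$ selected points, and $E_n\ge f(z)$. Since $\|r_{n+1}\|^2\le\|f\|^2\le3$, we get
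$$
E_n\ge c_\alpha\,n^{-p/2-\alpha q}\,\|r_{n+1}\|,
$$
where $c_\alpha>0$ depends only on $\alpha$. The target depends on $n$, so the example concerns bounds that are uniform in $f$.

## 7 Conclusion and outlook

The convergence theorem for $\beta$-greedy interpolation follows from a trace computation, a reordering of the points, and the inequality (8). The first two steps apply to arbitrary points, and the selection rule enters only in the third.

By Section 6, a better uniform algebraic rate requires more information than the worst-case error, including for $f/P$-greedy. The results of [5] for Sobolev kernels and special targets show that such information can help. As in [1], our bounds concern the best iterate in a block. The argument does not address whether each individual iterate obeys them.
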